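# CONVERSE DUALITY FOR NONLINEAR LAGRANGIANS IN MULTIOBJECTIVE OPTIMIZATION AND THE NUMBER OF MULTIPLIERS IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multiobjective problems with lower semicontinuous data and a coercive objective, Huang and Yang proved that every infimum point is a supremum point of the nonlinear Lagrangian dual. We turn this inclusion into an identity. For $l$ nonnegative objectives on an arbitrary set and a Lagrangian generated by a continuous function, we give each objective its own multipliers and compute the dual supremum set exactly. Its minimal elements are precisely the minimal points of the closed feasible image if and only if the problem is normal, a closedness condition implied by the hypotheses of Huang and Yang. In that case every dual supremum point also lies above a primal infimum point. For $l\ge2$ and continuous increasing generating functions of at least linear growth, $l$ is the least number of multipliers per constraint that gives this two-sided duality for all normal problems. For normal problems with objectives valued in $[1,2]$, two multipliers per constraint suffice within the class of Huang and Yang, and one does not.

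**Key words.** multiobjective optimization, nonlinear Lagrangian function, strong duality, converse duality, space-filling curve

**AMS subject classifications.** 90C29, 90C46

## 1. Introduction and preliminaries.

In scalar optimization, a zero duality gap means that the primal value can be read off from the dual problem. Nonlinear Lagrangians achieve this without convexity [11]. Rubinov, Huang, and Yang [12] characterized their zero duality gap property by lower semicontinuity of the perturbation function. For recent work on dual attainment in nonconvex scalar problems, see [10].

Huang and Yang [6] introduced vector-valued nonlinear Lagrangians. Their main duality result [6, Theorem 2.12] states that $V(0)\subseteq S$, where $V(0)$ is the set of primal infimum points and $S$ is the set of dual supremum points. It assumes lower semicontinuous (l.s.c.) data on a closed subset of $R^n$ and a coercive objective. Other sufficient conditions were given in [7], and related results for cone constraints and nonlinear augmented Lagrangians are in [8, 1]. To our knowledge, none of these results recovers $V(0)$ from $S$. For the dual in [6] this is in fact impossible: two problems can have the same $S$ and different $V(0)$ (Example 3.1).

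More is known under convexity. Jahn [9] proved converse duality, and equalities of optimal values hold when infima are based on weak efficiency or taken in a lattice of sets [5, 4]. In the setting of [5], vector multipliers do as well as the operator multipliers used in, e.g., [14]. For nonconvex set-valued problems, [2] constructs process multipliers that preserve a given minimal point.

In this paper we keep the Pareto-type supremum of [6], assume no convexity, and study the relation
$$V(0)\subseteq S\subseteq V(0)+R^l_+ , \tag{1}$$
which we call *complete duality*. It implies that $V(0)$ is exactly the set of minimal elements of $S$. The problem is called normal if asymptotically feasible sequences produce no new points of the closed upper image (Definition 1.2). For nonnegative objectives we prove the following.

(i) The first inclusion in (1) holds for every normal problem, with no semicontinuity or coercivity assumption (Theorem 2.3). This contains Theorems 2.12 and 2.13 of [6].

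(ii) Take any continuous generating function from [6] and give each objective its own multipliers. Then $S$ has an explicit formula, and (1) holds if and only if the problem is normal (Theorem 3.3).

(iii) For objectives valued in $[1,2]$, the same equivalence holds for one fixed function from the class of [6], once each constraint is listed twice (Theorem 4.2).

(iv) For $l\ge2$, these numbers of multipliers are optimal in the respective classes of functions, and (1) cannot be strengthened to $S=V(0)$ (section 5).

Several ingredients are borrowed. Matrix multipliers are classical [14], and working with the image of $(f,g)$ is the method of image space analysis [3]. Deriving converse duality from the fact that dual values fill the region below the upper image follows the convex theory [9]. Normality is the vector form of the condition in [12].

Let $C=R^l_+$, $C_*=C\setminus\{0\}$, and $e=(1,\dots,1)$, and let $e_i$ be the $i$th unit vector. Inequalities, maxima $\vee$, and minima $\wedge$ are componentwise. For a nonnegative vector or matrix $y$, we write $|y|$ for its largest entry, $\mu(y)$ for its smallest entry, and $\sigma(y)$ for the sum of its entries. For $A\subseteq C$, put
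$$\operatorname{Min}A=\{z\in A:(z-C_*)\cap A=\emptyset\},\qquad \inf A=\operatorname{Min}\operatorname{cl}A,$$
$$\sup A=\{z\in\operatorname{cl}A:(z+C_*)\cap A=\emptyset\}.$$

The supremum is that of [6]. The infimum in [6] is $\{z\in \operatorname{cl}A:(z-C_*)\cap A=\emptyset\}$. Without compactness that set may contain comparable points, as for $A=\{(1,1)\}\cup\{(t,0):t>1\}$, so we use the definition above. Under the hypotheses of [6], our duality relations hold with either definition (Proposition 4.3).

LEMMA 1.1. *If $A\subseteq C$ is closed, then $A+C$ is closed, $\operatorname{Min}(A+C)=\operatorname{Min}A$, and $A+C=\operatorname{Min}A+C$.*

*Proof.* If $a_n+c_n$ converges with $a_n\in A$ and $c_n\in C$, then $\{a_n\}$ is bounded. This gives the first claim, and the second is immediate. For $z\in A+C$, a minimizer of $\sigma$ on the compact set $A\cap(z-C)$ belongs to $\operatorname{Min}A$. $\square$

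We study the problem
$$\text{(MOP)}\qquad \inf_{x\in X}f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,$$
where $X$ is an arbitrary set, $f:X\to C$, and $g=(g_1,\dots,g_m):X\to R^m$. Put $g^+=g\vee0$ and $h(x)=|g^+(x)|$. The feasible set $X_0=\{x\in X:h(x)=0\}$ is assumed nonempty, and $V(0)=\inf f(X_0)$. Define
$$\Gamma=\operatorname{cl}\{(f(x),g^+(x)):x\in X\},$$
$$U_0=\operatorname{cl}f(X_0)+C,\qquad U=\{v:(v,0)\in\Gamma\}+C,\qquad K=\operatorname{cl}f(X)+C.$$
Thus $z\in U$ if and only if there are $x_n\in X$ with $h(x_n)\to0$ and $f(x_n)\to v\le z$. By Lemma 1.1, the sets $U_0\subseteq U\subseteq K$ are closed, and
$$V(0)=\operatorname{Min}U_0,\qquad U_0=V(0)+C,\qquad U=\operatorname{Min}U+C. \tag{2}$$
We also need the set
$$N=K\setminus(U+C_*)=(K\setminus U)\cup\operatorname{Min}U .$$

DEFINITION 1.2. (MOP) *is called normal if $U=U_0$.*

For $l=1$, this says that $u\mapsto\inf\{f(x):g(x)\le u\}$ is l.s.c. at $0$.

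Section 2 treats strong duality and section 3 converse duality. Section 4 concerns bounded objectives, and section 5 contains the lower bounds.

## 2. Nonlinear Lagrangian functions and strong duality.

Let $M_k$ be the set of nonnegative $k\times m$ matrices. The rows of $y\in M_k$ are denoted by $y^1,\dots,y^k$. For $d\in M_k$ and $u\in R^m_+$, let $d*u$ be the matrix with entries $d_{rj}u_j$.

DEFINITION 2.1. *A function $p:C\times M_k\to C$ is admissible of order $k$ if it is increasing (that is, order preserving) and, for some $a>0$ and all $(z,y)$,*

(A$_0$) $|p(z,y)|\ge a|y|$;

(B) $p(z,0)=z$.

*We also consider the following stronger form of* (A$_0$):

(A) $p(z,y)\ge a|y|e$.

An admissible $p$ generates the Lagrangian and the dual function
$$L(x,d)=p(f(x),d*g^+(x)),\qquad q(d)=\inf L(X,d),\qquad d\in M_k.$$
The set of *dual values* and the set of *dual supremum points* are
$$Q=\bigcup_{d\in M_k}q(d),\qquad S=\sup Q .$$
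The order $k$ is the number of multipliers per constraint. Definition 2.1 gives
$$L(x,d)\ge f(x),\qquad |L(x,d)|\ge a\mu(d)h(x),\qquad L(x,d)=f(x)\ \text{ for }x\in X_0 . \tag{3}$$

*Remark* 2.1. The functions on $C\times R^m_+$ used in [6] are the admissible functions of order one that satisfy (A) and have l.s.c. components. Examples are $p_i(z,y)=\max\{z_i,|y|\}$ and $p_i(z,y)=(z_i^\gamma+\sum_jy_j^\gamma)^{1/\gamma}$, $\gamma>0$. A function of order $k$ with the same two properties generates the dual of [6] for the problem in which each constraint is listed $k$ times. The variant $p(f(x),d*g(x))$ of [6] also satisfies (3).

LEMMA 2.2. *If $p$ is admissible and continuous and no column of $d$ is zero, then*
$$\operatorname{cl}L(X,d)=\{p(z,d*u):(z,u)\in\Gamma\}.$$

*Proof.* The inclusion $\supseteq$ follows from continuity. If $L(x_n,d)$ converges, then $\{f(x_n)\}$ is bounded by (3) and $\{g^+(x_n)\}$ is bounded by (A$_0$). Passing to a convergent subsequence gives $\subseteq$. $\square$

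The next proof uses the selection argument of [6], carried out in the objective space.

THEOREM 2.3 (strong duality). *Let $p$ be admissible and $z\in\operatorname{Min}U$. If $z\in V(0)$, or if $p$ is continuous, then $z\in S$. In particular,*

(i) *if* (MOP) *is normal, then $V(0)\subseteq S$;*

(ii) *if $p$ is continuous, then $\operatorname{Min}U\subseteq S$ and $Q\subseteq N$.*

*Proof.* We first check that $z\in\operatorname{cl}L(X,d)$ for every $d$. If $z\in V(0)$, this follows from $f(X_0)\subseteq L(X,d)$. Suppose that $p$ is continuous. Since $z$ is minimal in $U$, there are $x_n$ with $h(x_n)\to0$ and $f(x_n)\to z$. Hence $L(x_n,d)\to p(z,0)=z$.

It follows that no $q(d)$ meets $z+C_*$. By Lemma 1.1, every $q(d)$ meets $z-C$. Choose $d_n$ with $\mu(d_n)\to\infty$, points $z_n\in q(d_n)$ with $z_n\le z$, and $x_n\in X$ with $L(x_n,d_n)\le z_n+e/n$. By (3), $h(x_n)\to0$ and
$$0\le f(x_n)\le z_n+e/n\le z+e/n. \tag{4}$$
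Every cluster point of $\{f(x_n)\}$ therefore lies in $U\cap(z-C)=\{z\}$. So $f(x_n)\to z$, and (4) gives $z_n\to z$. Thus $z\in S$.

If (MOP) is normal, then $V(0)=\operatorname{Min}U$, which proves (i). In (ii), we have $Q\subseteq K$ by (3). Since $\operatorname{Min}U\subseteq S$, the set $Q$ misses $\operatorname{Min}U+C_*=U+C_*$. $\square$

Part (i) uses only (3), so it applies to both variants of the Lagrangian in [6].

PROPOSITION 2.4. (MOP) *is normal in each of the following cases.*

(i) *$X\subseteq R^n$ is closed, all $f_i$ and $g_j$ are l.s.c., and for every $\alpha>0$ there is $\varepsilon>0$ such that $\{x\in X:|f(x)|\le\alpha,\ h(x)\le\varepsilon\}$ is bounded. In this case $U=f(X_0)+C$.*

(ii) *$X$ is a metric space, $f$ is uniformly continuous, and $h(x_n)\to0$ implies $\operatorname{dist}(x_n,X_0)\to0$.*

*Proof.* Let $h(x_n)\to0$ and $f(x_n)\to v$. In case (i), a subsequence converges to some $x\in X$, and lower semicontinuity gives $x\in X_0$ and $f(x)\le v$. In case (ii), choose $x_n'\in X_0$ whose distance from $x_n$ tends to $0$. Then $f(x_n')\to v$. $\square$

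Case (i) includes the hypotheses of [6, Theorem 2.12], where $|f|$ is coercive. It also includes those of [6, Theorem 2.13], where $h$ is bounded away from zero outside a ball.

## 3. Converse duality.

In this section, $p$ is a continuous admissible function of order one satisfying (A). Define
$$\hat p(z,y)=\big(p_1(z,y^1),\dots,p_l(z,y^l)\big),\qquad y\in M_l .$$
Then $\hat p$ is continuous and admissible of order $l$. In its Lagrangian, objective $i$ has its own multiplier vector $d^i$. The Lagrangian generated by $p$ is the restriction to $d^1=\dots=d^l$.

LEMMA 3.1. *Let $A\subseteq N$ and $\operatorname{Min}U\subseteq\operatorname{cl}A$. Suppose that $z+C_*$ meets $A$ for every $z\in(\operatorname{cl}A)\setminus U$. Then*
$$\sup A=U\cap\operatorname{cl}A,\qquad \operatorname{Min}\sup A=\operatorname{Min}U .$$
*Moreover, each of the relations $V(0)=\operatorname{Min}\sup A$ and $V(0)\subseteq\sup A\subseteq V(0)+C$ is equivalent to normality.*

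*Proof.* The last hypothesis gives $\sup A\subseteq U\cap\operatorname{cl}A$. The reverse inclusion holds because $A$ misses $U+C_*$. Hence
$$\operatorname{Min}U\subseteq\sup A\subseteq U=\operatorname{Min}U+C,$$
and so $\operatorname{Min}\sup A=\operatorname{Min}U$. If $U=U_0$, both relations follow from (2). Conversely, either relation gives $\operatorname{Min}U\subseteq U_0$, and then $U=U_0$ by (2). $\square$

The main step is to show that the dual values fill the region between the unconstrained image and $U$.

LEMMA 3.2. *For the dual generated by $\hat p$, we have $(f(X)+C_*)\setminus U\subseteq Q$.*

*Proof.* Fix $w\in(f(X)+C_*)\setminus U$. For $(z,u)\in\Gamma$ and $t\in C$, put
$$P(z,u,t)=\big(p_1(z,t_1u),\dots,p_l(z,t_lu)\big).$$
Choose $x$ and $i$ with $f(x)\le w$ and $f_i(x)<w_i$. By (B) and continuity, $P(f(x),g^+(x),\tau e_i)\le w$ for some $\tau>0$. Thus the closed set
$$T=\{(z,u,t)\in\Gamma\times C:\ P(z,u,t)\le w,\ \sigma(t)\ge\tau\}$$
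is nonempty.

We claim that $T$ is bounded. There is $\varepsilon>0$ such that $|u|\ge\varepsilon$ whenever $(z,u)\in\Gamma$ and $z\le w$. Otherwise $\Gamma$ would contain a point $(v,0)$ with $v\le w$, contrary to $w\notin U$. On $T$ we have $z\le w$ and, by (A), $a\sigma(t)|u|\le\sigma(w)$. Therefore
$$\sigma(t)\le\frac{\sigma(w)}{a\varepsilon},\qquad |u|\le\frac{\sigma(w)}{a\tau},$$
which proves the claim.

Let $(z^*,u^*,t^*)$ maximize $\sigma(t)$ on $T$. Then
$$(z,u)\in\Gamma,\quad P(z,u,t^*)\le w\quad\Longrightarrow\quad P(z,u,t^*)=w. \tag{5}$$
Indeed, suppose that the $i$th inequality is strict. A small increase of $t_i^*$ preserves it and changes no other component of $P$. This contradicts maximality.

Let $d_{ij}=t_i^*$ for all $i,j$. Since $t^*\ne0$, Lemma 2.2 gives
$$\operatorname{cl}L(X,d)=\{P(z,u,t^*):(z,u)\in\Gamma\}.$$
By (5), this set contains $w=P(z^*,u^*,t^*)$ and no other point below $w$. Hence $w\in q(d)$. $\square$

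THEOREM 3.3 (complete duality). *Let $p$ be a continuous admissible function of order one satisfying* (A). *For the dual generated by $\hat p$,*
$$S=U\cap\operatorname{cl}N,\qquad \operatorname{Min}S=\operatorname{Min}U . \tag{6}$$
*The following statements are equivalent:*

(a) (MOP) *is normal;*

(b) $V(0)=\operatorname{Min}S$;

(c) $V(0)\subseteq S\subseteq V(0)+C$.

*When they hold, every attained dual supremum point is a primal infimum point, that is, $Q\cap S\subseteq V(0)$.*

*Proof.* By Theorem 2.3(ii), $Q\subseteq N$ and $\operatorname{Min}U\subseteq\operatorname{cl}Q$. Let $z\in K\setminus U$. For every $t>0$ we have $z+te\in f(X)+C_*$. Since $U$ is closed, $z+te\notin U$ when $t$ is small, and then $z+te\in Q$ by Lemma 3.2.

It follows that $\operatorname{cl}Q=\operatorname{cl}N$ and that Lemma 3.1 applies to $A=Q$. This proves (6) and the equivalences. Finally, $Q\cap S\subseteq N\cap U=\operatorname{Min}U$, which equals $V(0)$ under (a). $\square$

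*Remark* 3.1. 1. Formula (6) does not involve $p$, and it remains valid when there is a duality gap.

2. Under the hypotheses of [6, Theorem 2.12], Proposition 2.4 gives $\operatorname{Min}S=\operatorname{Min}f(X_0)$. The minimal supremum points of this dual are then exactly the efficient points of (MOP).

*Example* 3.1. Let $X=[0,1]$, $f(x)=((1-x)^2,2x)$, $g(x)=x$, and $p(z,y)=z+ye$. The problem is convex, and $V(0)=\{(1,0)\}$. For the dual generated by $p$,
$$L(x,d)=((1-x)^2+dx,\ (2+d)x),\qquad q(d)=\{L(x,d):0\le x\le(1-d/2)^+\}.$$
Every dual value lies below one of the dual values
$$c(x)=L(x,2-2x)=(1-x^2,\ 4x-2x^2),\qquad 0\le x\le1 .$$
These form a compact arc of pairwise incomparable points, so $S=\operatorname{Min}S=c([0,1])$. Only one point of the arc belongs to $V(0)+C$. The problem with objective $c$ and $g\equiv0$ has the same $S$, but there $V(0)$ is the whole arc. Thus $S$ does not determine $V(0)$.

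For the original problem and the dual generated by $\hat p$, formula (6) gives $S=\{1\}\times[0,+\infty)$. Its only minimal point is $(1,0)$.

## 4. Bounded objectives and two multipliers.

For $l\ge2$, the function $\hat p$ satisfies (A$_0$) but not (A). For bounded objectives we can retain (A), and hence stay in the class of [6]. After an increasing affine change of each objective, we may assume that $f(X)\subseteq B$, where $B=[1,2]^l$.

Consider continuous increasing maps $\varphi:R^k_+\to C$ with the following properties:

(F1) $\varphi(0)=0$, and there is $a>0$ with $\varphi(s)\ge a|s|e$ for all $s$;

(F2) the range of $\varphi$ contains $B$;

(F3) for every $s$, either $\varphi(s)\le2e$ or $\varphi(s)\ge2e$.

For such a map,
$$p_\varphi(z,y)=z\vee\varphi(|y^1|,\dots,|y^k|)$$
is continuous and admissible of order $k$, and it satisfies (A). For $k=l$, a piecewise linear choice is $\varphi_i(s)=\max\{\min\{s_i,2\},|s|/2\}$. In fact two variables are enough.

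LEMMA 4.1. *For every $l$ there is a continuous increasing $\varphi:R^2_+\to C$ satisfying* (F1)–(F3).

*Proof.* Let $\gamma:[0,1]\to B$ be continuous and onto, that is, a Peano curve [13]. For $s\in[0,1]^2$, let $I(s)$ be the closed interval with endpoints $s_1$ and $1-s_2$. Put
$$\psi_i(s)=\begin{cases}\min_{\tau\in I(s)}\gamma_i(\tau)&\text{if }s_1+s_2\le1,\\[2pt] \max_{\tau\in I(s)}\gamma_i(\tau)&\text{if }s_1+s_2\ge1.\end{cases}$$
Both formulas give $\gamma_i(s_1)$ when $s_1+s_2=1$. Since $\gamma$ is uniformly continuous, $\psi$ is continuous.

As $s$ increases, $I(s)$ shrinks in the first region and grows in the second. So $\psi$ is increasing in each region. An increasing segment from the first region to the second crosses their common boundary, so $\psi$ is increasing on $[0,1]^2$. Extend it to $R^2_+$ by $\psi(s)=\psi(s\wedge(1,1))$.

With $\theta=s_1+s_2$, define
$$\varphi_i(s)=\max\{\theta,\min\{\psi_i(s),2\theta\}\}.$$
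This map is continuous and increasing, and (F1) holds with $a=1$. Since $1\le\psi_i\le2$, we have $\varphi(\tau,1-\tau)=\gamma(\tau)$, which gives (F2). Finally, $\varphi(s)\le2e$ if $\theta\le2$, and $\varphi(s)=\theta e$ if $\theta\ge2$. $\square$

THEOREM 4.2. *Let $\varphi$ be a continuous increasing map satisfying* (F1)–(F3), *for instance the map of two variables in Lemma* 4.1. *For every problem with $f(X)\subseteq B$, the dual generated by $p_\varphi$ satisfies*
$$S=U\cap\operatorname{cl}(N\cap B),\qquad \operatorname{Min}S=\operatorname{Min}U, \tag{7}$$
*and statements* (a)–(c) *of Theorem* 3.3 *are equivalent.*

*Proof.* By Theorem 2.3(ii), $Q\subseteq N$ and $\operatorname{Min}U\subseteq\operatorname{cl}Q$. By (F3),
$$\operatorname{cl}L(X,d)\subseteq B\cup(2e+C)\quad\text{for all }d. \tag{8}$$
Since $X_0\neq\emptyset$, we have $2e\in U$, so $N$ misses $2e+C_*$. Hence $Q\subseteq N\cap B$.

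Next, let $w\in B\cap(f(X)+C)$ and $w\notin U$. We show that $w\in Q$. The minimum
$$\eta=\min\{|u|:(z,u)\in\Gamma,\ z\le w\}$$
is attained by compactness, and $\eta>0$ because $w\notin U$. By (F2), $w=\varphi(s)$ for some $s\ne0$. Put $d_{rj}=s_r/\eta$. Lemma 2.2 gives
$$\operatorname{cl}L(X,d)=\{z\vee\varphi(|u|s/\eta):(z,u)\in\Gamma\}.$$
A pair attaining $\eta$ yields the point $z\vee w=w$. If any pair yields a point $v\le w$, then $z\le w$, so $|u|\ge\eta$ and $v\ge\varphi(s)=w$. Thus $w\in q(d)$.

Now let $z\in(K\cap B)\setminus U$, and put $w_t=(z+te)\wedge2e$ for $t>0$. Since $z\ne2e$, we have $w_t\in z+C_*$. Since $z\in K$, some $x$ satisfies $f(x)\le z+te$, and then $f(x)\le w_t$. For small $t$ we also have $w_t\notin U$, so $w_t\in Q$ by the preceding paragraph.

Since $w_t\to z$, it follows that $\operatorname{cl}Q=\operatorname{cl}(N\cap B)$. Lemma 3.1 applies to $A=Q$ and completes the proof. $\square$

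*Remark* 4.1. Unbounded objectives can be treated by a change of scale. The map $\Theta(z)=(2-\exp(-z_i))_{i=1}^l$ is an order isomorphism and a homeomorphism from $C$ onto $[1,2)^l$. Let $\tilde U$ and $\tilde S$ correspond to the objective $\Theta\circ f$ and to $p_\varphi$. The sequential description of $U$ gives $\tilde U\cap[1,2)^l=\Theta(U)$. By (7), every normal problem therefore satisfies
$$\Theta(V(0))=(\operatorname{Min}\tilde S)\cap[1,2)^l .$$

We now return to the definition of the infimum in [6].

PROPOSITION 4.3. *Assume that $U=f(X_0)+C$, as holds under the hypotheses of* [6, *Theorem* 2.12 *or* 2.13]. *If all infima are understood as in* [6], *then $V(0)$ is unchanged, Theorem* 2.3(i) *remains valid, and the sets $S$ in Theorems* 3.3 *and* 4.2 *are unchanged.*

*Proof.* Mark the objects defined with that infimum by a prime. Clearly $V(0)\subseteq V'(0)$ and $Q\subseteq Q'$. Both $V'(0)$ and $Q'$ miss $f(X_0)+C_*=U+C_*$. Since $V'(0)\subseteq U$ and $Q'\subseteq K$, we obtain $V'(0)=\operatorname{Min}U=V(0)$ and $Q'\subseteq N$. Together with $V(0)\subseteq\operatorname{cl}Q$, this gives $V(0)\subseteq\sup Q'$.

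In the setting of Theorem 4.2, (8) also gives $Q'\subseteq N\cap B$. Hence $\operatorname{cl}Q'=\operatorname{cl}Q$ in both theorems. Lemma 3.1 applies to $A=Q'$ and yields $\sup Q'=U\cap\operatorname{cl}Q=S$. $\square$

## 5. The number of multipliers.

Throughout this section, $l\ge2$. In all our counterexamples $X$ is finite. Viewed as problems on a subset of $R$, they are normal and satisfy the hypotheses of [6], and the two notions of infimum coincide.

We take $g_1\ge0$ and $g_j=0$ for $j\ge2$, and we describe a problem by listing the *pairs* $(f(x),g_1(x))$. Only the first column of the multiplier matters. We therefore regard $d$ and the second argument of $p$ as vectors in $R^k_+$. The pair $(z,\eta)$ then has Lagrangian value $p(z,\eta d)$.

LEMMA 5.1. *If $w\in Q$ and $Q\cap(w+C)$ is bounded, then the closure of $Q\cap(w+C)$ contains a point of $S$.*

*Proof.* Let $z$ maximize $\sigma$ on this closure. A dual value in $z+C_*$ would belong to $w+C$ and have a larger sum. $\square$

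We first show that the operation Min in Theorem 3.3(b) cannot be omitted, whatever the Lagrangian.

PROPOSITION 5.2. *Let $c=\frac32e$. For the problem with pairs $(c,1)$ and $(e+e_i,0)$, $i=1,\dots,l$, no admissible $p$ gives $S=V(0)$.*

*Proof.* We have $c\in q(0)$. A dual value $v\ge c$ satisfies $v_i<2$ for all $i$, since otherwise $v\in e+e_i+C_*$. By Lemma 5.1, $S$ contains a point $z\ge c$. The set $V(0)=\{e+e_1,\dots,e+e_l\}$ contains no such point. $\square$

*Remark* 5.1. The same problem shows that continuity of $p$ in Theorem 3.3 cannot be weakened to lower semicontinuity. Let $p(z,0)=z$, and let $p(z,y)=z+(1+|y|)e$ for $y\ne0$. For $\hat p$ we get $S=Q=V(0)\cup\{c\}$, and $c\notin V(0)+C$.

The next theorem covers every function considered in [6].

THEOREM 5.3. *Let $p$ be admissible of order one and satisfy* (A). *There is a problem with at most three points and $f(X)\subseteq B$ for which $S\not\subseteq V(0)+C$ and $V(0)\ne\operatorname{Min}S$.*

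*Proof.* Let $c=\frac32e$. By monotonicity, one of the following two cases occurs.

*Case* 1: $\rho=\inf_{t>0}p_i(c,t)>\frac32$ for some $i$. Choose $\beta$ with $\frac32<\beta<\min\{\rho,2\}$, and put $b=e+(\beta-1)e_i$. Take the pairs $(b,0)$ and $(c,1)$. For $d>0$ we have $p(c,d)\in b+C_*$. Since $b$ and $c$ are incomparable, $S=Q=\{b,c\}$, whereas $V(0)=\{b\}$.

*Case* 2: $p(c,t)\to c$ as $t\downarrow0$. The index sets $\{i:p_i(c,t)>\frac74\}$ increase with $t$ and are nonempty for large $t$. The nonempty ones therefore share an index, say $1$. Thus
$$p_1(c,t)\le\tfrac74\quad\Longrightarrow\quad p(c,t)\le\tfrac74e. \tag{9}$$
Choose $\eta>0$ with $p(c,2\eta/a)\le\frac{13}8e$. Take the pairs $(b,0)$, $(c,\eta)$, and $(w,1)$, where
$$b=(\tfrac74,1,\dots,1),\qquad w=(1,2,\dots,2).$$
Then $V(0)=\{b\}$ and $w\in q(0)$.

Let $v\in q(d)$ and $v\ge w$. We have $v_1<\frac74$, since otherwise $v\in b+C_*$. In particular $v\neq b$. As $v_2\ge2$, (9) excludes $v=p(c,\eta d)$. Hence $v=p(w,d)$, and (A) gives $d\le2/a$. Consequently,
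$$v\le p(w,2/a),\qquad p(c,\eta d)\le\tfrac{13}8e.$$
Minimality of $v$ now forces $v_1<\frac{13}8$. By Lemma 5.1, there is $z\in S$ with $z_1\le\frac{13}8$, so $z\notin b+C$.

The dual values contributed by one point of $X$ form a totally ordered set. A point of $S$ in the closure of that set must be the greatest element of the closure. Hence $S$ is finite, and $z$ lies above a point of $\operatorname{Min}S$. That point is not $b$. $\square$

For higher orders we use the following construction. Given $w$ with all $w_i>1$, put $z^i(w)=e+(w_i-1)e_i$.

LEMMA 5.4. *Let $p$ be continuous and admissible of order $k$. Let $J\subseteq\{1,\dots,l\}$ be nonempty and such that*
$$\{t\in R^k_+:p_r(0,t)\le\alpha\ \ \forall r\in J\}\quad\text{is bounded for every }\alpha. \tag{10}$$
*Let all $w_i>1$. Suppose that there are no $i\in J$ and $t\in R^k_+$ for which $p(z^i(w),t)\ge w$ with equality in all components in $J$. Then $S\not\subseteq V(0)+C$ for some finite problem. If all $w_i<2$, that problem can be chosen with $f(X)\subseteq B$.*

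*Proof.* Write $z^i=z^i(w)$ and
$$W_\delta=\{v:v\ge w-\delta e,\ v_r\le w_r+2\delta\ \ \forall r\in J\}.$$
For all small $\delta>0$,
$$p(z^i,t)\notin W_\delta\qquad\forall i\in J,\ t\in R^k_+ . \tag{11}$$
Otherwise, (10) and continuity would produce in the limit a pair $(i,t)$ excluded by the hypothesis. Fix such a $\delta$ with $w_i>1+2\delta$ for all $i$. If all $w_i<2$, require also that $w+2\delta e\le2e$.

Let $\bar t\in R^k_+$ be an upper bound for the set in (10) with $\alpha=|w|+2\delta$. Choose $\eta>0$ such that $p(z^i,\eta\bar t)\le z^i+\delta e$ for $i\in J$. Take the pairs
$$(z^i+2\delta e_i,0)\quad(i\in J),\qquad (z^i,\eta)\quad(i\in J),\qquad (w-\delta e,1).$$
Every other objective value exceeds $w-\delta e$ in some component, so $w-\delta e\in q(0)$.

Let $v\in q(d)$ and $v\ge w-\delta e$. All components of $v$ exceed $1+\delta$. Comparison with the feasible pairs therefore gives $v_i<w_i+2\delta$ for $i\in J$. Thus $v$ is not a feasible value, and $v\in W_\delta$. By (11), $v=p(w-\delta e,d)$. Since $p(0,d)\le v$, we have $d\le\bar t$, and hence
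$$v\le p(w-\delta e,\bar t),\qquad p(z^i,\eta d)\le z^i+\delta e\quad(i\in J).$$
If $v_i\ge w_i+\delta$ for some $i\in J$, then $v\in z^i+\delta e+C_*$, which contradicts its minimality.

Lemma 5.1 now gives $z\in S$ with $z_i\le w_i+\delta$ for all $i\in J$. This point lies above no feasible value. $\square$

THEOREM 5.5. *Let $p$ be continuous and admissible of order $k$. In each of the following cases, $S\not\subseteq V(0)+C$ for some finite problem:*

(i) $k<l$;

(ii) *$p$ satisfies* (A);

(iii) *for some $\nu\in(0,1]$ with $k<\nu(l-1)$, every $p(z,\cdot)$ is locally Hölder continuous with exponent $\nu$.*

*In case* (iii) *the problem can be chosen with $f(X)\subseteq B$.*

*Proof.* In cases (i) and (ii), condition (10) holds for $J=\{1,\dots,l-1\}$ after renumbering the objectives. This is clear under (A). Suppose that $k<l$. By (A$_0$) and monotonicity, for each $s\le k$ some component $p_{r(s)}(0,t)$ tends to $+\infty$ along the $s$th coordinate axis. Some index, say $l$, is not among the $r(s)$. By monotonicity, bounds on $p_1(0,t),\dots,p_{l-1}(0,t)$ then bound every $t_s$.

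Take $w=(2,\dots,2,\beta)$ with $\beta>1$. For $i\in J$, the point $z^i(w)=e+e_i$ does not depend on $\beta$. By (10), the vectors $t$ with $p_r(e+e_i,t)=2$ for all $r\in J$ form a bounded set, and $p_l(e+e_i,t)$ is bounded on it. Hence Lemma 5.4 applies when $\beta$ is large.

In case (iii), take $J=\{1,\dots,l\}$, for which (10) follows from (A$_0$). Put
$$E_i=\{w\in(1,2)^l:\ w\in p(z^i(w),R^k_+)\}.$$
By (A$_0$) and continuity, $E_i$ is relatively closed in $(1,2)^l$. Its section at $w_i=\beta$ is contained in $p(e+(\beta-1)e_i,R^k_+)$, which has Hausdorff dimension at most $k/\nu<l-1$. By Fubini's theorem, $E_i$ has Lebesgue measure zero. Lemma 5.4 applies to any $w\in(1,2)^l\setminus\bigcup_iE_i$. $\square$

COROLLARY 5.6. *Let $l\ge2$ and $m\ge1$ be fixed.*

(i) *The least order of a continuous admissible function that gives complete duality for all normal problems is $l$. No such function, of any order, satisfies* (A).

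(ii) *The least order of an admissible function with property* (A) *that gives complete duality for all normal problems with $f(X)\subseteq[1,2]^l$ is $2$.*

*Proof.* Part (i) follows from Theorems 3.3 and 5.5. Part (ii) follows from Lemma 4.1 and Theorems 4.2 and 5.3. $\square$

By Theorem 5.5(iii), for $l\ge4$ a function of order two as in part (ii) cannot be locally Lipschitz. Some irregularity in the construction of Lemma 4.1 is therefore unavoidable.

## 6. Conclusions.

The strong duality inclusion of Huang and Yang holds for every normal problem. With a continuous generating function and separate multipliers for the objectives, the dual supremum set is given by (6), and its minimal elements are the primal infimum points exactly when the problem is normal. For $l\ge2$ and the classes of functions in Corollary 5.6, complete duality requires exactly $l$ multipliers per constraint in general, and exactly two for objectives valued in $[1,2]$. For such objectives and locally Lipschitz functions with property (A), our results show that the least number is $l-1$ or $l$. We have not determined which of the two it is when $l\ge3$.
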